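# On the size of tight formulations for the discrete ordered p-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a formulation of the Discrete Ordered Median Problem (DOMP) with arbitrary nonnegative weights must be in order to be tight. Call a formulation *ordinal* if its constraints depend only on $p$ and on the ranking of the costs. For $n$ points and positive costs within a ratio $R\ge n^2$, the smallest ordinal formulation with integrality gap $\alpha$ has worst-case size $n^{\Theta(\log R/\log\alpha)}$. This holds for $1<\alpha\le n^{\delta}$ and $\log R/\log\alpha\le\sqrt n$, where $\delta>0$ is an absolute constant. The upper bound is an existence result for linear programs. The lower bound is unconditional and holds for semidefinite programs and ultrametric costs. We also show that describing the convex hull of the assignment and order constraints within a factor $1+\varepsilon$ in the objective takes worst-case size $\exp\Theta(\min\{n,\varepsilon^{-1}\log R\})$, for $\varepsilon\le\delta$, when the constraints may use all the data. Finally, we prove that the classical three-index and two-index formulations always have the same linear programming bound.

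**Keywords:** Discrete multifacility location; Extended formulations; Ordered median problem

## 1. Introduction

The Discrete Ordered Median Problem, introduced by Nickel [17], opens $p$ facilities so as to minimize a weighted sum of the sorted allocation costs. One weight vector $\lambda$ selects among the median, center, trimmed mean and many other criteria. A single formulation can therefore serve all of them.

The linear relaxations of the early formulations [5,15] are weak. Labbé, Ponce and Puerto [12] set out to reduce their gap. They introduced order constraints derived from scheduling, proved that these give the best bound among the models they compared, and studied the facets of the underlying assignment polytope. These constraints have since been used in branch-price-and-cut [8] and in constraint relaxation [16]. An exact reformulation is known over the completely positive cone [19], which is not tractable. Blanco et al. [4] study when the relaxation is exact for convex objectives. Constant-factor approximations are known for metric costs when the objective is convex [6,7], also with outliers [9].

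Two questions lie behind the work in [12]. Can some compact formulation of this kind have a small gap for every $\lambda$? And how closely can a compact formulation approach the convex hull of the assignment and order constraints? We answer both, with bounds that match up to the constant in the exponent. Below, $R\ge n^2$ bounds the ratio between positive costs and $\delta>0$ is an absolute constant.

1. Five of the six formulations in [12] use the data in their constraints only through $p$ and the ranking of the costs. The least worst-case size of such a formulation with gap $\alpha$ is $n^{\Theta(\log R/\log\alpha)}$, for $1<\alpha\le n^\delta$ and $\log R/\log\alpha\le\sqrt n$ (Theorem 1). For polynomially bounded data, a constant gap thus requires size $n^{\Theta(\log n)}$, and polynomial size forces a gap $n^{\Omega(1)}$. Semidefinite constraints do not help.

2. If the range of the data is unrestricted, a constant gap requires size $2^{\Omega(n)}$. This remains true if the constraints may also use either the cost values or the weights (Theorem 2).

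3. The order constraints of [12] can fall short of the convex hull of the assignment and order constraints by a factor $n$. An explicit formulation that uses both costs and weights comes within $1+\varepsilon$ of this hull, for every $\lambda\ge0$, with size $\exp O(\min\{n,\varepsilon^{-1}\log R\})$. For $\varepsilon\le\delta$ no smaller order is possible (Theorem 3). For polynomially bounded costs and fixed $\varepsilon$, the sorting part of DOMP therefore has a compact description.

We also answer the question left open in [12], whether $DOMP_1$ and $DOMP_2$ always give the same bound (Proposition 1).

The lower bounds use the factorization approach of Yannakakis [21] and Gouveia et al. [10], and the link with sums of squares due to Lee et al. [13]. Exponential lower bounds for semidefinite formulations were recently obtained for matching [18] and for constraint satisfaction [11,22]. Section 3.2 is a variant of that method, and we do not claim the method as new. In particular, the coordinatewise control of a weighted Gram matrix appears in [18], the noise operator in [11], and bounded independence in [22]. We give a short proof of the version we need, which concerns blocks of many bits. Our ultrametric instances are related to the hardness constructions for colorful $k$-center [1]. The formulation in item 3 combines disjunctive programming [3] with an enumeration of rounded profiles in the style of Aouad and Segev [2].

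Section 2 defines the problem and the formulations. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. The problem and some formulations

There are $n\ge2$ points, each both a client and a site, with costs $C_{ij}\ge0$ and weights $\lambda^1,\dots,\lambda^n\ge0$. The value of a set $J$ of $p$ sites is $\sum_k\lambda^kc^k_\le(J)$, where $c^1_\le(J)\le\dots\le c^n_\le(J)$ are the sorted costs $\min_{j\in J}C_{ij}$. The minimum value is $z^*$. The *range* of $C$, or of $\lambda$, is the ratio of its largest to its smallest positive entry.

Let $c_{(1)}<\dots<c_{(G)}$ be the distinct positive costs and put $c_{(0)}=0$. Let $\Lambda(s)$ be the sum of the last $s$ weights. Define
$$X=\Big\{x\ge0:\sum_jx_{ij}=1\ \ \forall i\Big\},\qquad N(x,t)=\sum_{ij:\,C_{ij}\ge t}x_{ij},\qquad N_h(x)=N(x,c_{(h)}).$$
An *assignment* is a vertex of $X$. Its ordered median value is
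$$f(x)=\sum_{h=1}^G(c_{(h)}-c_{(h-1)})\,\Lambda(N_h(x))=\int_0^\infty\Lambda(N(x,t))\,dt. \tag{1}$$

### 2.1. Three-index and two-index formulations

We recall three relaxations from [12]. All of them impose $x\in X$, $x_{ij}\le y_j\le1$ and $\sum_jy_j=p$.

The three-index models write $x_{ij}=\sum_kx^k_{ij}$, with $x^k_{ij}\ge0$ and $\sum_{ij}x^k_{ij}=1$ for each position $k$. They minimize $\sum_k\lambda^k\sum_{ij}C_{ij}x^k_{ij}$. Model $DOMP_1$ requires $\sum_{ij}C_{ij}x_{ij}^k$ to be nondecreasing in $k$. Model $DOMP_3$ orders the couples $ij$ by cost, breaking ties by $i$ and then by $j$, and imposes the order constraints
$$\sum_{i'j'\succeq ij}x^{k-1}_{i'j'}+\sum_{i'j'\preceq ij}x^k_{i'j'}\le1\qquad\forall\, ij,\ k\ge2. \tag{2}$$

Model $DOMP_2$ has variables $u_{kh}\in[0,1]$, nondecreasing in $k$ and nonincreasing in $h$, with $\sum_ku_{kh}=N_h(x)$. It minimizes
$$\sum_{k,h}\lambda^k(c_{(h)}-c_{(h-1)})u_{kh}. \tag{3}$$
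We write $z_l^{LP}$ for the bound given by $DOMP_l$.

### 2.2. Ordinal formulations

A *relaxation of size $r$* is a set $\mathcal Q$ of real vectors $w$ defined by linear equations and a constraint $\mathcal M(w)\succeq0$, where $\mathcal M(w)$ is a symmetric $r\times r$ matrix that is affine in $w$. A linear program with $r$ inequalities is the case of diagonal $\mathcal M$.

**Definition 1.** Fix $n$, $p$ and a family of instances $(C,\lambda)$. A *formulation* for the family consists of a relaxation $\mathcal Q$, a point $w(J)\in\mathcal Q$ for each $p$-set $J$, and an affine objective $F_{C,\lambda}$ for each instance, such that $F_{C,\lambda}(w(J))$ is the value of $J$. Its *gap* is at most $\alpha$ if $F_{C,\lambda}\ge z^*/\alpha$ on $\mathcal Q$ for every instance of the family.

The *ranking* of $C$ is the weak order of its entries, together with the set of its zero entries. A formulation is *ordinal* if one relaxation serves all instances with a given ranking. Models $DOMP_2$, $DOMP_3$, $DOMP_{3C}$, $DOMP_4$ and $DOMP_{4C}$ of [12] are ordinal. They remain so after adding any inequalities that depend only on $p$ and the ranking and hold at all points $w(J)$. Model $DOMP_1$ uses the cost values in its constraints, but not $\lambda$.

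Some restriction of this kind is needed for a lower bound on size, since otherwise one could add the single inequality $F\ge z^*$.

### 2.3. A formulation on $q$ thresholds

Let $u(J)_{kh}=1$ if $c^k_\le(J)\ge c_{(h)}$, and $u(J)_{kh}=0$ otherwise. The ordinal formulation $DOMP^{[q]}$ adds to $DOMP_2$ the constraints
$$(u_{kh})_{k\le n,\,h\in H}\in\operatorname{conv}\{(u(J)_{kh})_{k\le n,\,h\in H}:|J|=p\}\qquad\forall H\subseteq\{1,\dots,G\},\ |H|\le q. \tag{4}$$
Each column of $u(J)$ is determined by its number of ones, so each hull has at most $(n+1)^q$ vertices. With one multiplier per vertex, the formulation has size $n^{O(q)}$. We do not claim that these vertices can be listed efficiently.

### 2.4. A profile formulation

Let $0<\varepsilon\le1$, $\mu=1+\varepsilon/4$ and $L=\lceil\log_\mu(8nR/\varepsilon)\rceil$. A *profile* is either the zero function or a nonincreasing function $\pi$ on $(0,\infty)$ of the following form. For some positive cost $t^*$ and some positive value $s^*$ of $\Lambda$:

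- $\pi=s^*$ on $(0,t^*\mu^{-L}]$, and $\pi=0$ beyond $t^*$;
- on each interval $(t^*\mu^{-i-1},t^*\mu^{-i}]$, $0\le i<L$, the function $\pi$ is constant and equal to one of the heights $s^*\mu^{-j}$, $0\le j\le L$.

There are at most $1+n^34^L$ profiles. For each of them put
$$X_\pi=\big\{x\in X:\ N_h(x)\le\max\{s:\Lambda(s)\le\pi(c_{(h)})\}\ \ \forall h\big\}.$$
The profile formulation is the linear system
$$x=\sum_\pi x^\pi,\qquad x^\pi\in\theta_\pi X_\pi,\qquad\theta\ge0,\qquad\sum_\pi\theta_\pi=1,\qquad F=\frac1{1+\varepsilon}\sum_\pi\theta_\pi\int\pi, \tag{5}$$
where $\theta_\pi X_\pi$ means that the right-hand sides defining $X_\pi$ are multiplied by $\theta_\pi$.

## 3. Theoretical results

### 3.1. Comparison of formulations

Let $\check\Lambda$ be the largest convex function on $[0,n]$ that is at most $\Lambda$ at the integers. The same minorant appears in Rychlik's bounds on order statistics [20].

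**Proposition 1.** *For every instance, $z_1^{LP}=z_2^{LP}$.*

**Proof.** The inequality $z_2^{LP}\ge z_1^{LP}$ is Corollary 2 of [12]. For the converse, take a feasible point of $DOMP_1$. Put $m_0=0$, $m_k=\sum_{ij}C_{ij}x^k_{ij}$ and $\check\lambda^{n-s+1}=\check\Lambda(s)-\check\Lambda(s-1)$. Since $m_k$ is nondecreasing,
$$\sum_k\lambda^km_k=\sum_{s=1}^n\Lambda(s)(m_{n-s+1}-m_{n-s})\ge\sum_k\check\lambda^km_k .$$
We have $m_k=\sum_h(c_{(h)}-c_{(h-1)})v_{kh}$, where $v_{kh}=\sum_{C_{ij}\ge c_{(h)}}x^k_{ij}\in[0,1]$ and $\sum_kv_{kh}=N_h(x)$. As $\check\lambda^k$ is nonincreasing in $k$, it follows that $\sum_k\check\lambda^kv_{kh}\ge\check\Lambda(N_h(x))$. So the objective is at least $\sum_h(c_{(h)}-c_{(h-1)})\check\Lambda(N_h(x))$.

Model $DOMP_2$ attains this value with the same $x,y$. For each $h$, take consecutive breakpoints $a<b$ of $\check\Lambda$ with $a\le N_h(x)\le b$. Set $u_{kh}=1$ in the last $a$ positions, $u_{kh}=(N_h(x)-a)/(b-a)$ in the preceding $b-a$ positions, and $u_{kh}=0$ elsewhere. This column is nondecreasing in $k$ and in $N_h(x)$. Its sum is $N_h(x)$, and $\sum_k\lambda^ku_{kh}=\check\Lambda(N_h(x))$. □

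**Example 1.** Let client 1 have cost 1 at every site, let all other costs be 0, and let $\lambda=(0,\dots,0,1)$. Every assignment has value 1. Set $y_j=p/n$ and $x^k_{ik}=1/n$ for all $i,k$. This point is the average of the $n$ increasing chains $i1\prec\dots\prec in$, so it satisfies (2). It is feasible for $DOMP_3$ and has value $1/n$.

### 3.2. A matrix of large semidefinite rank

A matrix has a *psd factorization of order $r$* if its entries can be written as $\operatorname{tr}(\Phi_i\Psi_j)$ with positive semidefinite $r\times r$ matrices $\Phi_i,\Psi_j$. The first lemma is standard [10].

**Lemma 1.** *Let $\mathcal Q$ have size $r$, let the $g_i$ be affine and nonnegative on $\mathcal Q$, and let $w_j\in\mathcal Q$. Then $(g_i(w_j))$ has a psd factorization of order $r+1$.*

**Proof.** Restrict $w$ to the affine hull of $\mathcal Q$, and remove the common kernel of the matrices $\mathcal M(w)$, $w\in\mathcal Q$. A relative interior point is then strictly feasible. Duality gives $g_i(w)=\gamma_i+\operatorname{tr}(\Phi_i\mathcal M(w))$ on $\mathcal Q$, with $\gamma_i\ge0$ and $\Phi_i\succeq0$. □

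For $\eta\in\{\pm1\}^M$ write $\eta^S=\prod_{i\in S}\eta_i$. The noise operator $T_\rho$ multiplies the coefficient of $\eta^S$ by $\rho^{|S|}$. Matrix norms are Frobenius norms, and expectations are uniform.

**Lemma 2.** *Let $0<\rho\le1/8$, let $d\ge400\rho^4M$ be an integer, and let $\Phi$ map $\{\pm1\}^M$ to positive semidefinite matrices. There is a matrix polynomial $P$ of degree at most $2d$, positive semidefinite at every point, with $\mathbb E\|T_\rho\Phi-P\|^2\le2^{-d}\,\mathbb E\|\Phi\|^2$.*

**Proof.** We first find a positive semidefinite block matrix $\Gamma=(\Gamma_{S,S'})$ such that
$$T_\rho\Phi(\eta)=\sum_{S,S'}(2\rho)^{|S|+|S'|}\eta^S\eta^{S'}\Gamma_{S,S'},\qquad\|\Gamma\|^2\le\mathbb E\|\Phi\|^2. \tag{6}$$

Fix $\eta_2,\dots,\eta_M$ and write $\Phi=A+\eta_1B$, so that $-A\preceq B\preceq A$. Define $U,V$ by $U\pm V=(A\pm\rho B)^{1/2}$. Then
$$U\succeq0,\qquad U^2+V^2=A,\qquad UV+VU=\rho B.$$
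Hence $\|U^2\|\le\|A\|$. Since $\operatorname{tr}(UVUV)\ge0$, also $2\|UV\|^2\le\rho^2\|B\|^2$.

Put $\vartheta=(1+\rho)/(1-\rho)$. We have $A\pm\rho B\preceq\vartheta(A\mp\rho B)$. The square root is operator monotone, so $U\pm V\preceq\vartheta(U\mp V)$, that is, $-\rho U\preceq V\preceq\rho U$. In an orthonormal eigenbasis of $V$, with eigenvalues $v_i$, this gives $v_i^2\le\rho U_{ii}|v_i|=\rho^2|B_{ii}|/2$. Thus $\|V^2\|\le\rho^2\|B\|/2$.

The positive semidefinite matrix
$$\Phi'=\begin{pmatrix}U^2&UV/(2\rho)\\ VU/(2\rho)&V^2/(4\rho^2)\end{pmatrix}$$
therefore satisfies
$$\|\Phi'\|^2\le\|A\|^2+\big(\tfrac14+\tfrac1{64}\big)\|B\|^2\le\mathbb E_{\eta_1}\|\Phi\|^2 .$$
Moreover, $A+\rho\eta_1B=E^{\mathsf T}\Phi'E$ with $E^{\mathsf T}=(I,\ 2\rho\eta_1I)$. The matrix $E$ does not depend on $\eta_2,\dots,\eta_M$, so induction applied to $\Phi'$ proves (6).

Let $P$ be the part of the sum in (6) with $|S|,|S'|\le d$. It is positive semidefinite at every point. Apply Cauchy–Schwarz to each Fourier coefficient of $T_\rho\Phi-P$. This bounds $\mathbb E\|T_\rho\Phi-P\|^2$ by $\|\Gamma\|^2$ times the maximum over $Z$ of
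$$\sum_{\substack{S\triangle S'=Z\\|S|+|S'|>d}}(4\rho^2)^{|S|+|S'|}\le4^{-d}(32\rho^2)^{|Z|}(1+256\rho^4)^{M-|Z|}\le4^{-d}e^{0.64d}\le2^{-d}.\qquad\square$$

Fix a sufficiently small absolute constant $\rho$, and put $D=\lceil300/\rho^2\rceil$ and $b_0=\lceil100/\rho^2\rceil$. Let $b\ge b_0$, and let $m$ be a multiple of $D$ that exceeds a sufficiently large absolute constant $m_0$. Put $M=mb$ and $d=\lceil400\rho^4M\rceil$. We split each $\eta\in\{\pm1\}^M$ into $m$ *groups* $\eta_e\in\{\pm1\}^b$.

**Lemma 3.** *There is a bipartite graph between the $m$ groups and $6m/D$ variables $a_v\in\mathbb F_2^b$, with degrees $6$ and $D$ respectively, and there are invertible matrices $A_{ev}$ over $\mathbb F_2$ on its edges, with the following property. Let $\zeta(a)\in\{\pm1\}^M$ have groups $\zeta_e(a)=(-1)^{\sum_{v\sim e}A_{ev}a_v}$. For uniform $a$, any $4d$ coordinates of $\zeta(a)$ are independent and uniform.*

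**Proof.** Take six independent random partitions of the groups into cells of size $D$. The cells are the variables. Put $\gamma=1/(100D^{3/2})$.

Expose the $6t$ incidences of a set of $t\le\gamma m$ groups one at a time. Each one repeats an earlier variable with probability at most $2tD/m$. The probability that some such set has at most $3t$ neighbours is therefore at most
$$\sum_{1\le t\le\gamma m}(em/t)^t\,2^{6t}(2tD/m)^{3t}=\sum_{1\le t\le\gamma m}(512eD^3t^2/m^2)^t<1 .$$
Fix a graph with no such set, and choose the $A_{ev}$ independently and uniformly among the invertible matrices.

We must show that no nonzero $(s_e)\in\mathbb F_2^M$ of Hamming weight at most $4d$ satisfies $\sum_{e\sim v}A_{ev}^{\mathsf T}s_e=0$ for all $v$. Let $E=\{e:s_e\ne0\}$. If $|E|\le\gamma m$, some variable has exactly one neighbour in $E$, and its equation fails.

Otherwise $E$ has at least $3\gamma m/2$ neighbours. Their equations are independent events, each of probability at most $1/(2^b-1)\le2^{-b/2}$. So all of them hold with probability at most $2^{-3\gamma M/4}$. There are $2^{O(\rho^4\log(1/\rho))M}$ vectors of weight at most $4d$, while $\gamma=\Theta(\rho^3)$. For small $\rho$ the union bound is below 1. □

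Let $Y$ be the set of all $\eta\in\{\pm1\}^M$ such that
$$\sum_{e\in E}\langle\eta_e,\zeta_e(a)\rangle\le\rho M/4\qquad\text{for all }a\text{ and all sets }E\text{ of groups}. \tag{7}$$
By Hoeffding's inequality,
$$\Pr(\eta\notin Y)\le2^{6M/D+m}e^{-\rho^2M/32}\le e^{-\rho^2M/128}.$$

For a polynomial $\varphi=\sum_S\hat\varphi_S\eta^S$, put $|\varphi|=\sum_S|\hat\varphi_S|$ and $\varphi_\rho=\sum_S\hat\varphi_S\rho^{|S|}$. Thus $\varphi_\rho$ is the mean of $\varphi$ on independent signs of mean $\rho$. The symbol $\circ$ denotes the coordinatewise product.

**Lemma 4.** *There is an absolute constant $\kappa>0$ with the following property. If $\deg\varphi\le b$ and the matrix $\big(\varphi(\eta\circ\zeta(a))\big)_{\eta\in Y,\,a}$ has a psd factorization of order $r\ge1$, then $-\varphi_\rho\le20\,r\,|\varphi|\,e^{-\kappa M}$.*

**Proof.** Let the factors be $\Phi(\eta)$ and $\Psi(a)$. After restricting to the range of $\mathbb E\Psi$ and changing basis, we may assume $\mathbb E\Psi=I$. Then $\mathbb E\operatorname{tr}\Psi\le r$ and $\|\Phi(\eta)\|\le\operatorname{tr}\Phi(\eta)\le|\varphi|$.

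Set $\Phi=0$ outside $Y$ and take $P$ from Lemma 2. Let $\mathcal T$ be $T_\rho$ followed by truncation to degree $2d$, and note that $b\le2d$. With $g_S(\eta)=\eta^S\mathbf 1[\eta\notin Y]$ and $\zeta=\zeta(a)$, we have for all $\eta$
$$\operatorname{tr}(\Phi(\eta)\Psi(a))=\varphi(\eta\circ\zeta)-\sum_S\hat\varphi_S\zeta^Sg_S(\eta).$$
Apply $\mathcal T$ in the variable $\eta$ and evaluate at $\eta=\zeta$. This gives
$$\operatorname{tr}(\mathcal T\Phi(\zeta)\Psi(a))=\varphi_\rho-\Delta(a),\qquad\Delta(a)=\sum_S\hat\varphi_S\zeta^S\,\mathcal Tg_S(\zeta).$$

By Lemma 3, a polynomial of degree $2d$ has the same mean square at $\zeta(a)$ as on the whole cube. Also, $\mathcal T\Phi-P$ is the truncation of $T_\rho\Phi-P$. Therefore
$$\mathbb E_a|\Delta(a)|\le|\varphi|e^{-\rho^2M/256},\qquad\mathbb E_a\|(\mathcal T\Phi-P)(\zeta(a))\|\le2^{-d/2}|\varphi| .$$
By Markov's inequality, there is an $a$ at which these two quantities and $\operatorname{tr}\Psi(a)$ are all at most four times their bounds. Since $\operatorname{tr}(P(\zeta)\Psi(a))\ge0$, we obtain
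$$\varphi_\rho\ge-16r\,2^{-d/2}|\varphi|-4|\varphi|e^{-\rho^2M/256}.\qquad\square$$

### 3.3. On the size of formulations with a small gap

In the theorems below, $\delta>0$ is a sufficiently small absolute constant and $n_0$ is a sufficiently large one.

**Theorem 1.**

(a) *Let $1<\alpha\le R$ and $q=\lfloor\log R/\log\alpha\rfloor+1$. The linear ordinal formulation $DOMP^{[q]}$ has size $n^{O(\log R/\log\alpha)}$. Its gap is at most $\alpha$ for all costs of range at most $R$ and all $\lambda\ge0$.*

(b) *Let $n\ge n_0$, $R\ge n^2$ and $1<\alpha\le n^\delta$. There are a value of $p$ and a family of instances on $n$ points with a common ranking, ultrametric costs, and costs and weights of range at most $R$, for which every formulation with gap at most $\alpha$ has size at least*
$$n^{\delta\min\{\sqrt n,\ \log R/\log\alpha\}} .$$

**Proof of (a).** Divide the positive costs into the classes $[\alpha^ic_{(1)},\alpha^{i+1}c_{(1)})$. Let $h_1<h_2<\cdots$ index the smallest cost of each nonempty class, and put $h_0=0$. There are at most $q$ such classes. Since $u_{kh}\ge0$ is nonincreasing in $h$, the objective (3) is at least
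$$\sum_{k,i}\lambda^k(c_{(h_i)}-c_{(h_{i-1})})u_{k,h_i}.$$
At $u(J)$, this expression is the value of $J$ after every cost has been rounded down within its class. It is therefore at least $z^*/\alpha$. By (4), the same holds at every feasible point.

**Proof of (b).** We use Lemma 3 with parameters $m,b$ chosen in Step 4. Put $W=2^b$ and identify $\mathbb F_2^b$ with $\{0,\dots,W-1\}$.

*Step 1: classes and tests.* Create a class for each variable $v$, whose *items* are the values $a_v$. Create also a class for each group $e$, whose items are the tuples $a'=(a'_v)_{v\sim e}$. Let $p$ be the number of classes. A *selection* picks one item in each class.

A *test* involves one or two classes. It gives each of their items a score in $\{0,\dots,W\}$, and a selection passes it if the selected scores add up to at least a threshold. We use the following $T=12m+mW$ tests.

- For each edge $ev$ there are two *equality tests* with threshold $W$. The first has scores $a_v$ and $W-a'_v$. The second has scores $W-a_v$ and $a'_v$. Both are passed exactly when $a_v=a'_v$.
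- For each group $e$ and each $\sigma\in\{\pm1\}^b$ there is a test $(e,\sigma)$ on the class $e$, with threshold 1. An item $a'$ scores 1 if $\langle\sigma,\zeta_e(a')\rangle>\rho b/2$, and 0 otherwise.

For $\eta\in Y$, call the equality tests and the tests $(e,\eta_e)$ *active*. There are $13m$ active tests.

Every selection fails at least $m/2$ active tests. Indeed, let $a$ be its choice in the variable classes. By (7), at least $m/2$ groups satisfy $\langle\eta_e,\zeta_e(a)\rangle\le\rho b/2$. Each such group fails either $(e,\eta_e)$ or one of its own equality tests.

The *canonical* selection of $a$ picks the restriction of $a$ in every class. It fails exactly $m\,\omega(\eta\circ\zeta(a))$ active tests, where $\omega(\cdot)$ is the fraction of groups whose coordinates sum to at most $\rho b/2$.

*Step 2: the points.* Number the tests $\tau=1,\dots,T$. Each item has one *centre*, of level 0. For every test $\tau$ involving its class, the item also has $W$ further points. If its score is $s$, then $s$ of these have level $2\tau-1$ and the other $W-s$ have level $2\tau$. This gives at most $4mW^8$ points. To reach exactly $n$ points, add points of level $2T+1$ to one item.

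Given a scale $0<t_1<\dots<t_{2T+2}$, define the distance between two distinct points to be

- $t_h$, where $h$ is the larger of their levels, if they belong to the same item;
- $t_{2T+1}$, if they belong to different items of the same class;
- $t_{2T+2}$, if they belong to different classes.

This is an ultrametric, and its ranking does not depend on the scale.

If $J$ misses a class, its largest cost is $t_{2T+2}$. Otherwise $J$ has exactly one point in each class. Replacing such a point by the centre of its item interchanges the costs of these two points and increases no other cost. So among these sets it suffices to consider the centres of a selection.

The sorted costs of a selection begin with $p$ zeros. Next comes, for each test $\tau$ in turn, a block of $W$ or $2W$ entries, according to the number of classes involved. This block starts with as many entries $t_{2\tau-1}$ as the total score, and continues with entries $t_{2\tau}$. The remaining entries equal $t_{2T+1}$. Hence there is a position $k_\tau<n$, independent of the selection, whose cost is $t_{2\tau-1}$ if $\tau$ is passed and $t_{2\tau}$ if it is failed.

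*Step 3: the instances.* Put $A=14$, $B=4A(\alpha-1)$ and $\beta=1+B$. By Bernoulli's inequality, $\beta\le\alpha^{56}$.

For $\eta\in Y$, let $t_1=1$. Let $t_{2\tau}/t_{2\tau-1}=\beta$ for each active $\tau$, let $t_{2T+2}/t_{2T+1}=15\beta$, and let all other consecutive ratios be $\beta^{1/(2T)}$. Give weight $1/(mt_{2\tau-1})$ to position $k_\tau$ for each active $\tau$, weight $1/t_{2T+1}$ to position $n$, and weight 0 to all other positions.

A selection that fails $i$ active tests has value $A+Bi/m$. A set that misses a class has value at least $15\beta$. Consequently,
$$z^*\ge A+B/2,\qquad\text{and the canonical selection of }a\text{ has value }A+B\,\omega(\eta\circ\zeta(a)). \tag{8}$$

Suppose that a formulation of size $r$ has gap at most $\alpha$ on these instances. For each $\eta\in Y$, its objective minus $(A+B/2)/\alpha$ is nonnegative on $\mathcal Q$. At the canonical selection of $a$, this difference equals $B\varphi(\eta\circ\zeta(a))$, where
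$$\varphi=\omega-\frac1{4\alpha}.$$
Here $\deg\varphi\le b$ and $|\varphi|\le2W$. Hoeffding's inequality gives $\omega_\rho\le e^{-\rho^2b/8}$. If
$$8\alpha\le e^{\rho^2b/8}, \tag{9}$$
then $\varphi_\rho\le-1/(8\alpha)$. Lemmas 1 and 4 now give $r+1\ge e^{\kappa mb}/(320\alpha W)$. Since $\alpha\le W$ and $m\ge m_0$,
$$r\ge e^{\kappa mb/2}. \tag{10}$$

*Step 4: the parameters.* Take $b=\lfloor(\log_2n)/17\rfloor$. Let $m$ be the largest multiple of $D$ that is at most $\min\{\sqrt n,\ \log R/(1680\log\alpha)\}$. For $n\ge n_0$ and $\alpha\le n^\delta$, we have $b\ge b_0$, $m\ge m_0$ and $4mW^8\le n$, and (9) holds.

Also $\beta^{15m}\le\sqrt R$. The costs have range at most $15\beta^{13m+2}\le R$, and the weights have range at most $m\beta^{13m+1}\le R$. Now (10) is the stated bound. □

The next result allows the constraints to use more of the data, at the price of an unrestricted range.

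**Theorem 2.** *Let $n\ge n_0$ and $2\le\alpha\le n^\delta$. There are a value of $p$ and two families of ultrametric instances on $n$ points, such that*

(i) *the instances of the first family share the same cost matrix, and*

(ii) *those of the second share the same ranking and the same weights.*

*For either family, every formulation with gap at most $\alpha$ has size at least $\exp(n/\alpha^{O(1)})$.*

**Proof.** Use Steps 1 and 2 above, with the least $b\ge b_0$ that satisfies (9). Then $W=\alpha^{O(1)}$. Let $m$ be the largest multiple of $D$ with $4mW^8\le n$. It suffices to establish (8) with some $A>0$ independent of $\eta$ and $B=4A(\alpha-1)$, because (10) then follows as before.

For (i), modify Step 3 by taking $t_{2\tau}/t_{2\tau-1}=\beta$ for all tests. The scale no longer depends on $\eta$, and (8) is unchanged.

For (ii), let $W'$ be the number of $\sigma\in\{\pm1\}^b$ whose coordinates sum to at most $\rho b/2$. Every item of class $e$ fails exactly $W'$ of the tests $(e,\sigma)$. Put $A=T/m+1+W'$, $B=4A(\alpha-1)$ and $\beta=2+B$.

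Let $t_{2\tau-1}=\beta^{2\tau}$ for $\tau\le T+1$, and let $t_{2T+2}=(A+\beta)t_{2T+1}$. Let $t_{2\tau}/t_{2\tau-1}$ be $\beta$ if $\tau$ is active and 2 otherwise. Give weight $1/(mt_{2\tau-1})$ to every position $k_\tau$ and weight $1/t_{2T+1}$ to position $n$. These weights do not depend on $\eta$.

A selection that fails $i$ active tests has value at least $A+Bi/m$, with equality if it is canonical. A set that misses a class has value at least $A+\beta$. This proves (8). □

For constant $\alpha$ the bound is $2^{\Omega(n)}$. It is matched, up to the constant in the exponent, by listing all $p$-sets.

### 3.4. On the polytope defined by the assignment constraints

Section 3.2 of [12] studies the assignment and order constraints separately from the location constraints. We measure everything that this approach can yield. For $x\in X$, let
$$\check f(x)=\min\Big\{\sum_l\theta_lf(x^l):\ x=\sum_l\theta_lx^l\text{ is a convex combination of assignments}\Big\}.$$
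Each assignment has exactly one three-index representation satisfying (2). So $\check f(x)$ is the least objective value above $x$ in the convex hull of these representations. No inequality valid for this hull can raise the bound of $DOMP_3$ beyond
$$z^{\rm hull}=\min\Big\{\check f(x):x\in X,\ x_{ij}\le y_j\le1,\ \sum_jy_j=p\Big\}.$$
In Example 1, $z^{\rm hull}=n\,z_3^{LP}$.

The number $\check f(x)$ is also the least possible expectation of a weighted sum of order statistics, when the marginal laws are given by the rows of $x$. Identical marginals are treated in [20], and a single order statistic in [14].

**Definition 2.** An *$\varepsilon$-description* for $(C,\lambda)$ is a relaxation $\mathcal Q$ with affine maps $w\mapsto x(w)\in X$ and $w\mapsto F(w)$ such that

- $(1+\varepsilon)F(w)\ge\check f(x(w))$ on $\mathcal Q$, and
- every assignment $x$ equals $x(w)$ for some $w\in\mathcal Q$ with $F(w)\le f(x)$.

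The relaxation may depend on $C$ and $\lambda$ in any way.

Attach an $\varepsilon$-description to $DOMP_2$ through the common variables $x$, and minimize the larger of the two objectives. The result is an exact formulation of DOMP whose bound is at least $z^{\rm hull}/(1+\varepsilon)$.

**Theorem 3.** *Let $R\ge n^2$, and read $\varepsilon^{-1}$ as $\infty$ when $\varepsilon=0$.*

(a) *Let $0\le\varepsilon\le1$. If $C$ or $\lambda$ has range at most $R$, there is an explicit linear $\varepsilon$-description of size $\exp O(\min\{n,\varepsilon^{-1}\log R\})$.*

(b) *Let $n\ge n_0$ and $0\le\varepsilon\le\delta$. There are $C$ and $\lambda$, both of range at most $R$, for which every $\varepsilon$-description has size at least $\exp(\delta\min\{n,\varepsilon^{-1}\log R\})$.*

**Proof of (a).** For an exact description, build the assignment in increasing order of couples. A state records the set of clients already placed and the last couple used. An arc appends a later couple $ij$ of a new client in the next position $k$, at cost $\lambda^kC_{ij}$. Paths through this acyclic network correspond to assignments. Its unit flows therefore give a $0$-description of size $2^{O(n)}$.

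It remains to treat $\varepsilon\ge1/n$. In this case (5) has size $R^{O(1/\varepsilon)}$, and we show that it is an $\varepsilon$-description.

The constraints of $X_\pi$ are sums over the sets of a partition and the sets of a chain. Their matrix is totally unimodular, so the vertices of $X_\pi$ are assignments. By (1) and the monotonicity of $\pi$, each of them has value at most $\int\pi$. Hence $\check f(x)\le\sum_\pi\theta_\pi\int\pi=(1+\varepsilon)F$.

Now let $x$ be an assignment and put $g(t)=\Lambda(N(x,t))$. If $f(x)=0$, use the zero profile. Otherwise, let $t^*$ be the largest $t$ with $g(t)>0$, and let $s^*=g(c_{(1)})$. The integral $f(x)$ is at least $c_{(1)}s^*$. It is also at least $t^*$ times the smallest positive weight. Under either hypothesis on the range, $f(x)\ge t^*s^*/(nR)$.

On each of the $L$ intervals of Section 2.4, let $\pi$ be the smallest permitted height that is at least the value of $g$ at the left endpoint. Then $\pi\ge g$, so $x\in X_\pi$. On these intervals, $\pi(t)\le\mu g(t/\mu)+s^*\mu^{-L}$. Therefore
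$$\int\pi\le\mu^2f(x)+2t^*s^*\mu^{-L}\le(\mu^2+\varepsilon/4)f(x)\le(1+\varepsilon)f(x).$$
Taking $\theta_\pi=1$ gives $F\le f(x)$.

**Proof of (b).** An $\varepsilon$-description is also one for every larger $\varepsilon$, so we may assume $\varepsilon\ge1/n$. Use Lemma 3 with $b=b_0$. Each coordinate of $\zeta(a)$ is then a parity of boundedly many bits of $a$, and each bit affects boundedly many coordinates.

*Step 1: a system of equations.* For binary variables, the relation $g=\xi\oplus\xi'$ is expressed with five auxiliary variables by
$$\xi+\bar\xi=1,\quad\bar\xi+w_{10}+w_{11}=1,\quad\xi+w_{00}+w_{01}=1,\quad\xi'+w_{00}+w_{10}=1,\quad g+w_{00}+w_{11}=1 .$$
Compute each coordinate of $\zeta(a)$ by its own chain of such gates. Replace any variable that occurs more than three times by a path of copies, one per occurrence. Join consecutive copies by two equations of the form $\xi+\bar\xi=1$.

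We obtain $O(M)$ binary variables and equations. Each equation states that two or three variables sum to 1, and each variable occurs at most three times. There are $M$ output variables, which we read as signs. The system has two properties.

- Every $a$ extends to a solution with outputs $\zeta(a)$.
- If a binary vector violates $V$ equations, its outputs differ from some $\zeta(a)$ in $O(V)$ coordinates. This holds because each equation affects boundedly many outputs.

*Step 2: costs and weights.* Create one *block* for each variable and two for each equation. Number them $j=0,\dots,s-1$, where $s=O(M)$. Let $\mu\in(1,2]$ be chosen later.

Define cost values $c_1>\dots>c_{2s}>c_{2s+1}=0$ as follows. Block $j$ owns the upper value $c_{2j+1}$ and the lower value $c_{2j+2}$. If block $j(h)$ owns $c_h$, then $c_h-c_{h+1}=\mu^{-j(h)}$. Write $\xi^\uparrow,\xi^\downarrow$ for the two values of the block of a variable $\xi$. Write $E,E'$ for the upper values of the two blocks of an equation.

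Each client has two options. The first is its cost at site 1, and the second is its cost at every other site. The clients are as follows.

- For each occurrence of $\xi$ in an equation, there is one client with options $\xi^\uparrow,E$ and one with options $\xi^\downarrow,E'$.
- If $\xi$ occurs $i$ times, there are $3-i$ clients with options $\xi^\uparrow,\xi^\downarrow$.
- For an equation with $k$ variables, there are two clients with both options $E$, and $4-k$ clients with both options $E'$.

A solution of the system defines a *canonical* assignment. If $\xi=0$, the three clients with option $\xi^\uparrow$ take it and no client takes $\xi^\downarrow$. If $\xi=1$, the roles of $\xi^\uparrow$ and $\xi^\downarrow$ are reversed. Every block then holds exactly three clients, all at the same value. In particular there are $3s$ clients. Add $n-3s$ further clients whose costs are all zero.

Give weight $\mu^j$ to the $(3j+1)$-th largest position, for $0\le j<s$, and weight 0 to all other positions. This is a geometric modulation of the periodic vector T6 tested in [12]. For $0\le N\le3s$,
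$$\mu^{-j}\big(\Lambda(N)-\Lambda(3j)\big)\ge\lceil N/3\rceil-j, \tag{11}$$
with equality when $N\in\{3j,3j+3\}$.

Define the affine function
$$\ell(x)=\sum_{h=1}^{2s}\Big(\mu^{-j(h)}\Lambda(3j(h))+\tfrac13N(x,c_h)-j(h)\Big).$$
For an assignment $x$, let $B(x)$ be the number of $h\le2s$ for which $N(x,c_h)$ is not divisible by 3. By (1) and (11),
$$f(x)\ge\ell(x)+B(x)/3 . \tag{12}$$
A canonical assignment has $N(x,c_h)\in\{3j(h),3j(h)+3\}$ for all $h$. It therefore satisfies
$$f(x)=\ell(x)\le\frac{2s\mu}{\mu-1}. \tag{13}$$

*Step 3: valid inequalities.* For each output variable $\xi$, fix one client with options $\xi^\uparrow,E$. Read the sign $+1$ if it takes $\xi^\uparrow$, and $-1$ otherwise. This defines an affine map $o(x)$, which takes values in $\{\pm1\}^M$ on assignments. On the canonical assignment $x_a$ that extends $a$, we have $o(x_a)=\zeta(a)$.

Let $x$ be any assignment. Call a positive cost value *bad* if the number of clients taking it is not divisible by 3. There are at most $2B(x)$ bad values.

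If $\xi^\uparrow$ is not bad, then either all three of its clients take it or none does. Set $\xi=0$ or $\xi=1$ accordingly, and set the remaining variables arbitrarily. Consider an equation for which neither $E$ nor any of its values $\xi^\uparrow$ is bad. Its variables satisfy $2+\sum\xi\equiv0\pmod3$, so they sum to 1. Hence at most $6B(x)$ equations are violated.

It follows that $o(x)$ differs from some $\zeta(a)$ in $O(B(x))$ coordinates. By (7) and (12), there is an absolute constant $\kappa_1>0$ such that, for every $\eta\in Y$,
$$g_\eta(x):=\ell(x)+\kappa_1\big(\langle\eta,o(x)\rangle-\rho M/4\big)\le f(x)$$
on all assignments. Since $g_\eta$ is affine, $g_\eta\le\check f$ on $X$.

*Step 4: the size.* Take $\mu=1+K\varepsilon$. The absolute constant $K$ is chosen so large that (13) gives $\varepsilon f(x_a)\le\kappa_1\rho M/4$. For $\delta\le1/K$ we have $\mu\le2$.

Consider an $\varepsilon$-description of size $r$, and let $w_a$ be its point for $x_a$. The functions $(1+\varepsilon)F(w)-g_\eta(x(w))$ are nonnegative on $\mathcal Q$. By Lemma 1, the matrix of their values at the points $w_a$ has a psd factorization of order $r+1$.

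Add to column $a$ the nonnegative number $f(x_a)+\kappa_1\rho M/4-(1+\varepsilon)F(w_a)$. This raises the order by at most one. Since $f(x_a)=\ell(x_a)$, the entries become
$$\kappa_1M\,\varphi(\eta\circ\zeta(a)),\qquad\varphi(\eta)=\frac\rho2-\frac1M\sum_i\eta_i .$$
Here $\varphi_\rho=-\rho/2$ and $|\varphi|\le2$. Lemma 4 gives $r+2\ge\rho\,e^{\kappa M}/80$.

Finally, choose $m$ as large as possible subject to $3s\le n$ and $\mu^s\le\sqrt R$. Then $M=\Omega(\min\{n,\varepsilon^{-1}\log R\})$, and $m\ge m_0$ for $n\ge n_0$. The weights have range at most $\mu^s$, and the costs have range at most $2s\mu^s\le R$. □

## 4. Concluding remarks

For polynomially bounded data, no compact ordinal formulation of DOMP has a bounded gap for all weights, whatever linear or semidefinite inequalities it contains. The size needed for a constant gap is $n^{\Theta(\log n)}$. By contrast, once the constraints may use both the weights and the costs, the assignment and order constraints can be convexified within any fixed factor $1+\varepsilon$ in polynomial size. This gives theoretical support to the suggestion in [12] of exploiting the structure of $\lambda$.

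All the lower bounds are worst-case statements, and they do not conflict with the small gaps observed on the test instances of [12]. Theorem 3 concerns the sorting structure only, and does not bound the gap caused by the location constraints. We have not tested the new formulations computationally.

Two questions remain open. Theorem 2(i) uses costs of exponential range. We do not know whether, for a fixed cost matrix of polynomial range, a formulation of polynomial size can have a bounded gap for all $\lambda$. Nor do we know whether, for polynomially bounded costs, an $\varepsilon$-description of polynomial size can be made independent of $\lambda$.
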